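# Takenaka–Malmquist density estimation with nearly ideal poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Takenaka–Malmquist (TM) estimator of a probability density on the circle whose poles are computed from the $N$ observations. For every square-integrable density $q$, bounded or not, it competes with all TM estimators with fixed poles. Its mean integrated squared error is at most the squared bias of any of them, plus $C\ln N$ times the sum of that estimator's variance and $\|q\|_2^2/N$. Here $C$ is absolute, and the number and position of the competing poles are unrestricted. No estimator satisfies such a bound with $o(\ln N)$ in place of $\ln N$. The expected number of arithmetic operations is polynomial in $N$ and $\ln\|q\|_2$. For periodic $C^3$ densities the same estimator has the optimal order $N^{-6/7}$, against the order $N^{-1/2}$ obtained by Chen, Qian, Li, Mai and Zhang.

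**Keywords:** TM estimator; Hardy space; Carleson measure; oracle inequality; minimax rate

## 1. Introduction

Density estimation by orthogonal series goes back to N. Čencov [1]. S. Efromovich [2] made Fourier estimators adaptive by shrinking blocks of coefficients, and D. Donoho et al. [3] introduced wavelet thresholding for densities. A. Juditsky and S. Lambert-Lacroix [4] and P. Reynaud-Bouret et al. [5] used data-driven thresholds. The latter proved an oracle inequality for all square-integrable densities in one fixed wavelet basis. K. Bertin et al. [6] treated finite dictionaries under conditions on the Gram matrix. L. Birgé [7] treated general families of models, by a method not designed for computation. For $L^1$ loss, J. Acharya et al. [8] gave fast estimators based on piecewise polynomials.

Q. Chen, T. Qian, Y. Li, W. Mai and X. Zhang [9] proposed expanding the density in a TM system, a rational orthonormal system with parameters $a_k$ in the unit disk. Their main result [9, Theorem 3.2] bounds the mean integrated squared error by $O(N^{-1/2})$. It concerns periodic $C^3$ densities and $n=\sqrt N$ parameters, fixed in advance, with $\sum(1-|a_k|)^{-1}=O(n)$. They also suggested choosing the parameters greedily from the data, but proved no risk bound for that choice. The closest tractable result for unknown poles that we know concerns Gaussian noise. D. Ostrovskii [10] estimated sequences obeying an unknown linear recurrence within several logarithmic factors of the minimax risk.

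In this paper we show that the data can choose the poles almost as well as someone who knows the density. Let $\hat q_{B,N}$ be the estimator of [9] whose parameters are the zeros of a finite Blaschke product $B$. We construct one estimator $\hat q_N$ such that, for every density $q\in L^2$ and every $N\ge6$,

$$E\|\hat q_N-q\|_2^2\le C\ln N\Big(\inf_B E\|\hat q_{B,N}-q\|_2^2+\frac{\|q\|_2^2}{N}\Big).$$

This is ideal adaptation in the sense of Donoho and Johnstone [11], but over a continuum of bases whose atoms may be arbitrarily correlated and arbitrarily concentrated. We prove that the logarithm is necessary. To our knowledge, no such inequality was available for an efficiently computable estimator. The estimator also attains the classical rate $N^{-2s/(2s+1)}$ for periodic densities of any $L^2$-smoothness $s$, without a logarithm and without knowing $s$.

Several ingredients are borrowed. Repeatedly selecting poles and dividing out Blaschke factors is the scheme of adaptive Fourier decomposition, due to T. Qian and Y. Wang [12]. Our approximation estimate rests on L. Carleson's corona construction [13], and its unweighted form is akin to W. Cohn's maximum principle [14]. The significance test is modelled on [4, 5], the thinning rule is the covering selection of A. Córdoba and R. Fefferman [15], and the final shrinkage follows [2]. The error recursion is of a kind familiar from greedy subset selection [16].

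Section 2 proves a weighted approximation estimate. Section 3 presents the estimator, its risk bounds and the algorithm for the poles. Section 4 gives two examples, and the Appendix contains the lower bounds.

## 2. Takenaka–Malmquist system and weighted approximation

We identify $x\in[-\pi,\pi)$ with the point $e^{ix}$ of $\mathbb T=\partial\mathbb D$. Let $\sigma$ be normalized arc length, write $|I|=\sigma(I)$, and let $\|\cdot\|$ be the norm of $L^2(\sigma)$. Densities are taken with respect to $\sigma$, which multiplies those of [9] by $2\pi$. Thus $\|q\|\ge1$. The constants $C,c>0$ are absolute unless a dependence is indicated.

Put $\varphi_a(z)=(z-a)/(1-\bar az)$. For $a_0=0$ and $a_1,a_2,\ldots\in\mathbb D$, the TM system is

$$e_k(z)=\frac{\sqrt{1-|a_k|^2}}{1-\bar a_kz}\prod_{j=0}^{k-1}\varphi_{a_j}(z),\qquad e_{-k}=\overline{e_k}\ \text{ on }\mathbb T.$$

It is orthonormal. On $\mathbb T$, $|e_k|^2$ is the Poisson kernel $p_{a_k}(\zeta)=(1-|a_k|^2)/|\zeta-a_k|^2$.

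We encode $a_1,\dots,a_n$ by the Blaschke product $B=\varphi_{a_1}\cdots\varphi_{a_n}$, and write $S_Bq=\sum_{|k|\le n}\langle q,e_k\rangle e_k$. All Blaschke products below are finite, and $B=1$ is allowed. The functions $e_1/z,\dots,e_n/z$ form an orthonormal basis of $K_B=H^2\ominus BH^2$.

Let $P_B$ and $P_+$ be the orthogonal projections onto $K_B$ and $H^2$, and set $T_Bg=P_+(\bar Bg)$. For $g\in H^2$,

$$g=P_Bg+B\,T_Bg,\qquad \|g\|^2=\|P_Bg\|^2+\|T_Bg\|^2,\qquad T_BT_{B_0}=T_{BB_0}.\tag{2.1}$$

In particular, $P_Bg=g$ at the zeros of $B$.

Fix a density $q\in L^2$ and write $q=1+2\operatorname{Re}(zf)$ with $f\in H^2$. Then

$$\|q-S_Bq\|^2=2\|T_Bf\|^2,\qquad T_Bf(z)=\int\frac{\overline{B(\zeta)}}{\zeta-z}\,q(\zeta)\,d\sigma(\zeta).\tag{2.2}$$

Define

$$W(z)=\int\frac{q(\zeta)\,d\sigma(\zeta)}{|\zeta-z|^2},\qquad m(z)=(1-|z|)^2W(z)\in(0,1],$$

$$V(B)=\sum_{k=1}^n\int q|e_k|^2d\sigma=\sum_{k=1}^n(1-|a_k|^2)W(a_k).\tag{2.3}$$

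Note that $V(BB_0)=V(B)+V(B_0)$ and $V(z^n)=n$.

For $l\ge0$, divide $\mathbb T$ into the $2^l$ half-open dyadic arcs of generation $l$. If $2^{-l-1}<1-|z|\le2^{-l}$, let $I_z$ be the arc of generation $l$ containing $z/|z|$, with $I_0=\mathbb T$. Thus $1-|z|\le|I_z|<2(1-|z|)$. For $y:\mathbb D\to[0,\infty)$ put

$$\mathcal M(y)=\int\sup\{y(z):\zeta\in I_z\}\,d\sigma(\zeta).$$

If $\zeta\in I_z$, then $|\zeta-z|\le14(1-|z|)$. The nontangential maximal theorem [17, Chapter II] therefore gives

$$\mathcal M(|h|^2)\le C\|h\|^2,\qquad h\in H^2.\tag{2.4}$$

We use Carleson's construction in the following form; see [17, Chapter VIII, Section 5] and [18, Lemma 11].

**Proposition 2.1**
*There is an absolute $\delta>0$ with the following property. For every analytic $B$ on $\mathbb D$ with $|B|\le1$ there is $\psi\in C^\infty(\mathbb D)$ such that $\psi=0$ where $|B|<\delta$, $\psi=1$ where $|B|\ge1/2$, and $d\nu=|\bar\partial\psi|\,dA$ is a Carleson measure with an absolute constant.*

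Here $dA$ is area measure. The Carleson property and Carleson's embedding theorem give, for dyadic arcs $I$ and $h\in H^2$,

$$\nu\{z:I_z\subset I\}\le C|I|,\qquad \int|h|^2d\nu\le C\|h\|^2.\tag{2.5}$$

**Lemma 2.2**
*For every Blaschke product $B$, every $g\in H^2$ and every $\beta>0$,*

$$\|P_Bg\|^2\le C\,\mathcal M\big((|g|^2-\beta W)_+\big)+C\beta V(B).$$

*Proof*
Take $\psi$ and $\nu$ from Proposition 2.1. The measure $\nu$ is carried by the compact set $\{\delta\le|B|\le1/2\}$. For $h\in K_B$, the function $\tilde h=B\overline{zh}$ lies in $K_B$ and has the same norm as $h$. For polynomials $g$, Stokes' formula gives

$$\langle g,h\rangle=\frac1{2\pi i}\int_{\mathbb T}\frac{g\tilde h\psi}{B}\,dz=\frac1\pi\int_{\mathbb D}\frac{g\tilde h}{B}\,\bar\partial\psi\,dA .$$

By continuity this holds for all $g\in H^2$. The Cauchy–Schwarz inequality and (2.5) yield

$$\|P_Bg\|^2\le C\int|g|^2d\nu\le C\int y\,d\nu+C\beta\int W\,d\nu,\qquad y=(|g|^2-\beta W)_+ .$$

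For $\alpha>0$, the maximal arcs among $\{I_z:y(z)>\alpha\}$ are disjoint. By (2.5), $\nu\{y>\alpha\}$ is at most $C$ times the measure of their union. Integration in $\alpha$ gives $\int y\,d\nu\le C\mathcal M(y)$.

For $\zeta\in\mathbb T$ let $h_\zeta(z)=(B(\zeta)-B(z))/(\zeta-z)$. Up to a unimodular factor, this is the reproducing kernel of $K_B$ at $\zeta$, so $\|h_\zeta\|^2=\sum_{k=1}^n|e_k(\zeta)|^2$. Where $|B(z)|\le1/2$ we have $|\zeta-z|^{-1}\le2|h_\zeta(z)|$. Hence, by (2.5),

$$\int\frac{d\nu(z)}{|\zeta-z|^2}\le C\sum_{k=1}^n|e_k(\zeta)|^2 .$$

Integrating against $q\,d\sigma$ gives $\int W\,d\nu\le CV(B)$. □

A sample is informative only about points $z$ where $m(z)$ is not too small. We now show that such points, taken from a grid, are enough.

Each cell $\{z:I_z=I\}$ is a polar rectangle. Cut each of its sides into $\lceil28\sqrt N\rceil$ equal parts, and let $\Lambda$ consist of the polar midpoints of the resulting pieces of all cells. Each cell contains at most $CN$ points of $\Lambda$. For every $w\in\mathbb D$ there is $\lambda\in\Lambda$ with

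$$I_\lambda=I_w,\qquad|\lambda-w|\le\frac{1-|w|}{2\sqrt N}.\tag{2.6}$$

**Theorem 2.3**
*Let $B_0$ be a Blaschke product, $g=T_{B_0}f$ and $\tau\ge1/N$. Put*

$$\mathcal G=\{\lambda\in\Lambda:\ m(\lambda)\ge2\tau,\ \ |g(\lambda)|^2\ge6\tau W(\lambda)\}.$$

*Then, for every Blaschke product $B$,*

$$\|g\|^2-\|T_Bf\|^2\le C\,\mathcal M(|g|^2\mathbf 1_{\mathcal G})+C\tau V(B).$$

*Proof*
By (2.1), $\|T_Bg\|=\|T_{B_0}T_Bf\|\le\|T_Bf\|$, so the left side is at most $\|P_Bg\|^2$. Apply Lemma 2.2 with $\beta=400\tau$. It remains to show that, whenever $|g(z)|^2>400\tau W(z)$, there is $\lambda\in\mathcal G$ with $I_z\subset I_\lambda$ and $|g(\lambda)|\ge|g(z)|/2$.

By (2.2) and the Cauchy–Schwarz inequality,

$$|g(z)|^2\le W(z),\qquad|g(z)-g(w)|\le|z-w|\sqrt{W(z)W(w)}.\tag{2.7}$$

If $|z-w|\le1-|w|$, then $|\zeta-z|\le2|\zeta-w|$ on $\mathbb T$, and therefore

$$W(w)\le4W(z).\tag{2.8}$$

Suppose $|g(z)|^2>400\tau W(z)$. Then $400\tau<1$ by (2.7). If $m(z)\ge32\tau$, take $w=z$. Otherwise take $w$ on the segment $[0,z]$ with $m(w)=32\tau$, which is possible because $m$ is continuous and $m(0)=1$. In both cases $|z-w|\le1-|w|$, and

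$$I_z\subset I_w,\qquad m(w)\ge32\tau,\qquad W(w)\le4W(z),\qquad|g(z)-g(w)|\le\sqrt{32\tau W(z)} .$$

Choose $\lambda$ as in (2.6). Since $1-|\lambda|\ge(1-|w|)/2$, inequality (2.8) applies to $\lambda$ and $w$ in both orders. It gives $m(\lambda)\ge m(w)/16\ge2\tau$ and $W(\lambda)\le16W(z)$. By (2.7),

$$|g(\lambda)-g(w)|\le\frac{\sqrt{m(w)W(\lambda)}}{2\sqrt N}\le2\sqrt{\tau W(z)} .$$

Thus $|g(\lambda)-g(z)|\le8\sqrt{\tau W(z)}\le|g(z)|/2$. Finally, $|g(\lambda)|^2\ge100\tau W(z)\ge6\tau W(\lambda)$. □

## 3. Takenaka–Malmquist estimators with data-driven poles

Let $X_1,\dots,X_N\in\mathbb T$ be independent with density $q\in L^2$, and let $N\ge6$. The empirical version of $c_k=\langle q,e_k\rangle$ on a subsample is the mean of $\overline{e_k(X)}$ over that subsample.

For fixed $B$, the estimator $\hat q_{B,N}$ of [9] is $S_Bq$ with its coefficients replaced by their empirical versions on the whole sample. By orthonormality,

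$$E\|\hat q_{B,N}-q\|^2=\|q-S_Bq\|^2+\frac2N\big(V(B)-\|P_Bf\|^2\big).\tag{3.1}$$

To define our estimator, put

$$J=\Big\lfloor\frac{\sqrt N}2\Big\rfloor,\qquad M_j=\Big\lfloor\frac N{4j^2}\Big\rfloor,\qquad\tau_j=\frac{3200\,j^2\ln N}N,\qquad N'=\Big\lfloor\frac N6\Big\rfloor .$$

Since $\sum M_j<N/2$, the sample contains disjoint batches of sizes $M_1,\dots,M_J$ and three further subsamples of size $N'$. We have $M_j\tau_j\ge400\ln N$ for $j\le J$, and $\tau_{J+1}\ge1$.

Start from $\hat B_{J+1}=1$. For $j=J,J-1,\dots,1$, apply the algorithm of Section 3.3 to $\hat B_{j+1}$, with batch $j$ and threshold $\tau_j$, and call its output $\hat B_j$. Let $\hat B=\hat B_1$, and let $\hat n$ be its degree.

Take the TM system whose parameters $a_1,a_2,\ldots$ are the zeros of $\hat B$ followed by $0,0,\ldots$. Then $e_{\hat n+l}=z^l\hat B$ for $l\ge1$. Let $\hat c_k,\hat c_k',\hat c_k''$ be the empirical coefficients on the three subsamples. For integers $b\ge0$ with $2^b\le N$, set

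$$\mathcal I_b=\{\hat n+l:2^b\le l<2^{b+1}\},\qquad\hat u_b=\Big(\operatorname{Re}\sum_{k\in\mathcal I_b}\hat c_k'\,\overline{\hat c_k''}\Big)_+,\qquad w_b=\frac{\hat u_b}{\hat u_b+2^b/N'} .$$

The estimator is

$$\hat q_N=1+2\operatorname{Re}\Big(\sum_{k=1}^{\hat n}\hat c_ke_k+\sum_bw_b\sum_{k\in\mathcal I_b}\hat c_ke_k\Big).\tag{3.2}$$

It uses no prior information about $q$.

### 3.1. Properties of the estimator

The first theorem is the main result. The squared bias appears in it with constant one.

**Theorem 3.1**
*For every $N\ge6$, every density $q\in L^2$ and every finite Blaschke product $B$,*

$$E\|\hat q_N-q\|^2\le\|q-S_Bq\|^2+C\,\frac{\ln N}N\big(V(B)+\|q\|^2\big),\tag{3.3}$$

*where $C$ is absolute. Consequently,*

$$E\|\hat q_N-q\|^2\le C\ln N\Big(\inf_BE\|\hat q_{B,N}-q\|^2+\frac{\|q\|^2}N\Big).\tag{3.4}$$

For smooth densities the logarithm disappears.

**Theorem 3.2**
*Let $s,R>0$, and suppose that $\sum_{|k|>n}|\langle q,z^k\rangle|^2\le R^2(n+1)^{-2s}$ for all $n\ge0$. Then*

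$$E\|\hat q_N-q\|^2\le C_{s,R}\,N^{-2s/(2s+1)} .$$

A periodic $C^3$ density satisfies the hypothesis with $s=3$ and any $R\ge\|q'''\|$. The resulting order $N^{-6/7}$ is the classical minimax order for $C^3$ balls [19].

The third theorem shows that Theorem 3.1 is sharp. Let $\rho_n(q)$ be the infimum of $\|q-S_Bq\|$ over $\deg B\le n$. We consider two classes:

- $\mathcal Q(n,L)$ consists of the densities $q\le L$ that are convex combinations of at most $n$ Poisson kernels.
- $\mathcal R(s,R,L)$ consists of the densities $q\le L$ with $\rho_n(q)\le R(n+1)^{-s}$ for all $n\ge0$.

The minimax risk of a class is $\inf_{\tilde q}\sup_qE\|\tilde q-q\|^2$, with the infimum over all estimators.

**Theorem 3.3**
*Let $N\ge6$ and $L\ge2$.*

1. *If $0<\gamma<1$ and $2\le n\le N^\gamma$, the minimax risk of $\mathcal Q(n,L)$ is at least $c_\gamma Ln\ln N/N$. The risk of $\hat q_N$ on this class is at most $CLn\ln N/N$.*
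2. *If $s,R>0$, the minimax risk of $\mathcal R(s,R,L)$ and the maximal risk of $\hat q_N$ on it are both of order $(\ln N/N)^{2s/(2s+1)}$, with constants depending on $s,R,L$.*

*In particular, no estimator satisfies (3.3) or (3.4) for all $q$ with $o(\ln N)$ in place of $\ln N$.*

We first bound the risk in terms of the selected poles. From now on $\eta=\|q\|^2/N$.

**Lemma 3.4**
*For every $D\in\{1,2,4,\ldots\}$ with $D\le N$,*

$$\tfrac12E\|\hat q_N-q\|^2\le E\|T_{z^{D-1}\hat B}f\|^2+\frac{EV(\hat B)+2D}{N'}+C\eta\ln N.$$

*Proof*
Condition on $\hat B$. Half the squared error is the sum of the squared coefficient errors over $k\ge1$. The indices $k\le\hat n$ contribute at most $V(\hat B)/N'$ in expectation.

Fix a block $\mathcal I_b$; sums over $k$ below run over this block. Put

$$d=2^b,\qquad v=d/N',\qquad\kappa=\|q\|^2/N',\qquad u=\sum|c_k|^2,\qquad h=\sum c_ke_k .$$

With $\xi'_k=\hat c'_k-c_k$ and $\xi''_k=\hat c''_k-c_k$,

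$$\sum\hat c_k'\overline{\hat c_k''}-u=\sum\xi_k'\overline{c_k}+\sum c_k\overline{\xi_k''}+\sum\xi_k'\overline{\xi_k''},$$

and the three terms are uncorrelated. Since $|e_k|=1$ on the block, $\|h\|_\infty\le\sqrt{du}$. Each of the first two terms therefore has second moment at most

$$\frac1{N'}\int q|h|^2d\sigma\le\frac{\|q\|\,\|h\|_\infty\|h\|}{N'}\le u\sqrt{\kappa v}.$$

By Young's convolution inequality, the second moment of the third term is at most

$$\frac1{N'^2}\iint q(\zeta)q(\zeta')\Big|\sum_{l=0}^{d-1}(\bar\zeta\zeta')^l\Big|^2d\sigma(\zeta)\,d\sigma(\zeta')\le\frac{d\|q\|^2}{N'^2}=\kappa v .$$

Hence $E(\hat u_b-u)^2\le2u\sqrt{\kappa v}+\kappa v$.

Given $w_b$, the expected error on the block is at most

$$(1-w_b)^2u+w_b^2v=\frac{uv}{u+v}+(u+v)\Big(w_b-\frac u{u+v}\Big)^2\le\frac{uv+(\hat u_b-u)^2}{u+v}.$$

Now $2u\sqrt{\kappa v}$ is bounded both by $u^2+\kappa v$ and by $uv+u\kappa$. The block thus contributes at most $\min(u,2v)+2\kappa$.

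Use the bound $2v$ for the blocks with $2^b<D$ and the bound $u$ for the others. Each index beyond the last block contributes $|c_k|^2$. The lemma follows because there are at most $C\ln N$ blocks and $\sum_{l\ge D}|c_{\hat n+l}|^2=\|T_{z^{D-1}\hat B}f\|^2$. □

The only other input is Theorem 3.5 on the algorithm, whose proof in Section 3.3 does not use the present subsection. Put $r_j=E\|T_{\hat B_j}f\|^2$. Batch $j$ is independent of $\hat B_{j+1}$. That theorem therefore gives an absolute $C_0\ge1$ such that, for $1\le j\le J$ and every $B$,

$$r_{j+1}-\|T_Bf\|^2\le C_0\big(r_{j+1}-r_j+\tau_jV(B)+\eta\big),\tag{3.5}$$

$$EV(\hat B_j)-EV(\hat B_{j+1})\le C_0\Big(\frac{r_{j+1}-r_j}{\tau_j}+\eta\Big).\tag{3.6}$$

**Proof of Theorem 3.1**

Fix $B$. Put $\Delta_j=r_j-\|T_Bf\|^2$, $U=V(B)+\|q\|^2$ and $\theta=1-1/C_0$. Since $\eta\le\tau_j\|q\|^2$, inequality (3.5) gives

$$\Delta_j\le\theta\Delta_{j+1}+\tau_jU.$$

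Also $\Delta_{J+1}\le\|q\|^2\le\tau_{J+1}U$ and $\tau_{j+k}\le(1+k)^2\tau_j$. Therefore

$$\Delta_j\le U\sum_{k\ge0}\theta^k\tau_{j+k}\le C\tau_jU,\qquad1\le j\le J+1.\tag{3.7}$$

Sum (3.6) over $j$, using $r_{j+1}-r_j=\Delta_{j+1}-\Delta_j$ and $J\eta\le\|q\|^2$. Summation by parts yields

$$\frac{EV(\hat B)}{C_0}\le\frac{\Delta_{J+1}}{\tau_J}+\sum_{j=2}^J\frac{\Delta_j}{\tau_j}\Big(\frac{\tau_j}{\tau_{j-1}}-1\Big)-\frac{\Delta_1}{\tau_1}+\|q\|^2.\tag{3.8}$$

We have $0\le\tau_j/\tau_{j-1}-1\le6/j$. By (3.7), the right side of (3.8) is at most $CU\ln N-\Delta_1/\tau_1$. Lemma 3.4 with $D=1$ now gives

$$\tfrac12E\|\hat q_N-q\|^2\le\|T_Bf\|^2+\Big(1-\frac{C_0}{N'\tau_1}\Big)\Delta_1+CU\frac{\ln N}N .$$

It remains to bound the middle term. Note that $N'\tau_1\ge\ln N$. If $\ln N\ge C_0$, the factor in front of $\Delta_1$ lies in $[0,1]$, and (3.7) bounds the term by $CU\ln N/N$. If $\ln N<C_0$, the factor is bounded and $|\Delta_1|\le\|q\|^2\le e^{C_0}U/N$, so the same bound holds. With (2.2), this proves (3.3).

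By (3.1), $\|q-S_Bq\|^2+2V(B)/N\le E\|\hat q_{B,N}-q\|^2+\|q\|^2/N$. This gives (3.4). □

**Proof of Theorem 3.2**

In this proof constants may depend on $s$ and $R$. Put $\alpha=1/(2s+1)$. The hypothesis gives $\|q\|^2\le1+R^2$ and $\|T_{z^n}f\|^2\le R^2(n+1)^{-2s}$.

If $\tau_j\le1$, apply (3.7) with $B=z^n$ and $n=\lfloor\tau_j^{-\alpha}\rfloor$. This gives $r_j\le C\tau_j^{1-\alpha}$. If $\tau_j>1$, the same bound follows from $r_j\le R^2$.

The derivation of (3.8) is equally valid with $r_j$ in place of $\Delta_j$. Dropping the term $-r_1/\tau_1\le0$, we get

$$EV(\hat B)\le C\tau_J^{-\alpha}+C\sum_{j\ge2}\frac{\tau_j^{-\alpha}}j+C\le C\tau_1^{-\alpha}+C\le CN^\alpha .$$

Apply Lemma 3.4 with $N^\alpha/2<D\le N^\alpha$. Since $\|T_{z^{D-1}\hat B}f\|^2\le\|T_{z^{D-1}}f\|^2\le R^2D^{-2s}$, every term is at most $CN^{\alpha-1}$. □

**Proof of Theorem 3.3**

If $q\le L$, then $V(B)\le L\deg B$ and $\|q\|^2\le L$. So (3.3) gives

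$$E\|\hat q_N-q\|^2\le\inf_{n\ge0}\Big\{\rho_n(q)^2+CL(n+1)\frac{\ln N}N\Big\}.\tag{3.9}$$

Since $p_a=1+2\operatorname{Re}\big(\bar az/(1-\bar az)\big)$, we have $S_Bp_a=p_a$ whenever $B(a)=0$. Thus $\rho_n=0$ on $\mathcal Q(n,L)$, which proves the first upper bound. The second follows by taking $n=\lfloor(N/\ln N)^{1/(2s+1)}\rfloor$ in (3.9). The lower bounds are proved in the Appendix.

For the last assertion, either inequality with $o(\ln N)$ would give maximal risk $o(\ln N/N)$ on $\mathcal Q(2,2)$, contradicting part 1. □

### 3.2. Some adjustments

The function $\hat q_N$ integrates to one but may take negative values. The densities form a closed convex subset of $L^2$, so projecting $\hat q_N$ onto it preserves all the upper bounds. Densities on another bounded interval are handled by an affine change of variable.

Chebyshev's inequality gives $E\,\sigma\{|\hat q_N-q|>\varepsilon\}\le\varepsilon^{-2}E\|\hat q_N-q\|^2$. For periodic $C^3$ densities, the error considered in [9, Theorem 3.4] is therefore also $O(N^{-6/7})$ for $\hat q_N$.

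### 3.3. Algorithm for the choice of the poles

The input is a Blaschke product $B_0$, a batch $Y_1,\dots,Y_M$ of $M\le N$ observations, and a threshold $\tau$ with $M\tau\ge400\ln N$. In particular $\tau\ge1/N$.

**Step 1.** For $\lambda\in\Lambda$ put

$$\hat g(\lambda)=\frac1M\sum_{k=1}^M\frac{\overline{B_0(Y_k)}}{Y_k-\lambda},\qquad\hat W(\lambda)=\frac1M\sum_{k=1}^M\frac1{|Y_k-\lambda|^2},\qquad\hat m(\lambda)=(1-|\lambda|)^2\hat W(\lambda).$$

Form the set $\mathcal A=\{\lambda\in\Lambda:\ \hat m(\lambda)\ge\tau,\ |\hat g(\lambda)|^2\ge\tau\hat W(\lambda)\}$.

**Step 2.** Go through $\mathcal A$ in order of decreasing $|\hat g|$, breaking ties by a fixed rule. Let $F_\lambda$ be the part of $I_\lambda$ not covered by the arcs of previously accepted points. Accept $\lambda$ if $|F_\lambda|\ge|I_\lambda|/2$. Let $\mathcal S$ be the set of accepted points.

**Step 3.** Output $B_1=B_0B_{\mathcal S}$, where $B_{\mathcal S}=\prod_{\lambda\in\mathcal S}\varphi_\lambda$.

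Only finitely many grid points need to be inspected. Let $d$ be the smallest distance between two of the $N$ observations, which is positive almost surely. Let $\lambda\in\mathcal A$ and $t=1-|\lambda|$. At most one observation is closer than $d/2$ to $\lambda$, so

$$2\le M\hat m(\lambda)\le1+4Mt^2/d^2,$$

and $t\ge d/(2\sqrt N)$. Moreover, $\hat m(\lambda)\ge1/N$ forces $|Y_k-\lambda|\le t\sqrt N$ for some $k$. It thus suffices to inspect $O(\ln(N/d))$ generations, and $O(N^{3/2})$ cells in each.

The number of operations on real numbers needed for (3.2) is therefore polynomial in $N$ and $\ln(2/d)$. A union bound and Young's inequality give $P(d\le\varepsilon)\le N^2\|q\|^2\varepsilon$. Hence the expected number is polynomial in $N$ and $\ln\|q\|$.

The next theorem says that, up to noise terms, one round removes a fixed fraction of the excess bias. It also bounds the added variance in terms of the bias removed.

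**Theorem 3.5**
*Let $B_0$ be nonrandom, and put $G=\|T_{B_0}f\|^2-E\|T_{B_1}f\|^2$. For an absolute $C_0\ge1$ and every Blaschke product $B$,*

$$\|T_{B_0}f\|^2-\|T_Bf\|^2\le C_0\big(G+\tau V(B)+\eta\big),\tag{3.10}$$

$$EV(B_1)-V(B_0)\le C_0(G/\tau+\eta).\tag{3.11}$$

*Proof*
Put $g=T_{B_0}f$ and $x=M\tau$. For a given $\lambda$ we write $t=1-|\lambda|$ and omit the argument $\lambda$. By (2.2), $\hat g$ is an average of $M$ independent variables with mean $g$, second absolute moment $W$, and modulus at most $1/t$. Similarly, $\hat m$ is an average of variables in $[0,1]$ with mean $m$.

(1) *Misleading points.* Let $\mathcal E$ be the set of $\lambda\in\mathcal A$ at which $\hat W<W/2$ or $|\hat g-g|>|\hat g|/2$. We claim that

$$E\sum_{\lambda\in\mathcal E}\frac1{1-|\lambda|}\le C\eta.\tag{3.12}$$

If $m\le\tau/8$, Chernoff's bound gives

$$P(\lambda\in\mathcal E)\le P(\hat m\ge\tau)\le(em/\tau)^x\le(8m/\tau)^4e^{-x}.$$

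Suppose $m>\tau/8$. Chernoff's lower tail bound gives $P(\hat W<W/2)\le e^{-Mm/8}\le e^{-x/64}$. If $\lambda\in\mathcal E$ and $\hat W\ge W/2$, then $|\hat g-g|^2>\tau W/8$. So the real or the imaginary part of $\hat g-g$ exceeds $y=\sqrt{\tau W}/4$ in modulus. Since $4y/(3t)=W\sqrt{\tau/m}/3\le W$, Bernstein's inequality bounds the probability of this by

$$4\exp\Big(-\frac{My^2}{2W+4y/(3t)}\Big)\le4e^{-x/48}.$$

As $\tau\ge1/N$ and $x\ge400\ln N$, in both cases

$$P(\lambda\in\mathcal E)\le5(8m/\tau)^4e^{-x/64}\le CN^{-2}m^4 .$$

Consider the grid points of generation $l$. If $k$ arcs of this generation separate $I_\lambda$ from $\zeta\in\mathbb T$ along the shorter way round, then $t^2/|\zeta-\lambda|^2\le C/(1+k^2)$. Each cell contains at most $CN$ grid points, so the sum of $m(\lambda)$ over the generation is at most $CN$. Also, by the Cauchy–Schwarz inequality,

$$m^2\le\|q\|^2\int\frac{t^4\,d\sigma(\zeta)}{|\zeta-\lambda|^4}\le\|q\|^2\int\frac{t^2\,d\sigma(\zeta)}{|\zeta-\lambda|^2}\le\|q\|^2t .$$

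Splitting the next sum at $2^l=\|q\|^2$, we obtain

$$\sum_{\lambda\in\Lambda}\frac{m^4}t\le CN\sum_{l\ge0}2^l\min\big(1,\|q\|^32^{-3l/2}\big)\le CN\|q\|^2 .$$

This proves (3.12).

(2) *Significant points are found.* Let $\lambda$ belong to the set $\mathcal G$ of Theorem 2.3. Chebyshev's inequality gives

$$P\big(|\hat m-m|>m/2\big)\le\frac4{Mm}\le\frac2x,\qquad P\big(|\hat g-g|>|g|/2\big)\le\frac{4W}{M|g|^2}\le\frac1x .$$

Outside these events, $\hat m\ge\tau$ and $|\hat g|^2\ge|g|^2/4\ge\frac32\tau W\ge\tau\hat W$, so $\lambda\in\mathcal A$. Thus $E\big(|\hat g|^2\mathbf 1_{\mathcal A}\big)\ge|g|^2/8$ at every point of $\mathcal G$. The expectation of a supremum dominates the supremum of the expectations, so

$$\mathcal M(|g|^2\mathbf 1_{\mathcal G})\le8\,E\mathcal M(|\hat g|^2\mathbf 1_{\mathcal A}).\tag{3.13}$$

(3) *Thinning.* For $\alpha>0$, let $O_\alpha$ be the union of the arcs $I_\lambda$ with $\lambda\in\mathcal S$ and $|\hat g(\lambda)|^2>\alpha$. By Step 2, $O_\alpha$ covers at least half of every arc $I_\lambda$ with $\lambda\in\mathcal A$ and $|\hat g(\lambda)|^2>\alpha$. The maximal arcs of the latter family are disjoint, so its union has measure at most $2|O_\alpha|$. Integration in $\alpha$ gives

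$$\mathcal M(|\hat g|^2\mathbf 1_{\mathcal A})\le2\sum_{\lambda\in\mathcal S}|I_\lambda|\,|\hat g(\lambda)|^2.\tag{3.14}$$

The function $h=P_{B_{\mathcal S}}g$ agrees with $g$ on $\mathcal S$, and $E\|h\|^2=G$ by (2.1). The sets $F_\lambda$, $\lambda\in\mathcal S$, are disjoint. Hence, by (2.4),

$$\sum_{\lambda\in\mathcal S}|I_\lambda|\,|g(\lambda)|^2\le2\sum_{\lambda\in\mathcal S}|F_\lambda|\,|h(\lambda)|^2\le2\mathcal M(|h|^2)\le C\|h\|^2.\tag{3.15}$$

(4) *Conclusion.* On $\mathcal S\setminus\mathcal E$ we have $|\hat g|^2\le4|g|^2$ and $W\le2\hat W\le8|g|^2/\tau$. At every grid point, both $|I_\lambda||\hat g|^2$ and $|I_\lambda|W$ are at most $2/t$. So (3.12) and (3.15) give

$$E\sum_{\lambda\in\mathcal S}|I_\lambda|\,|\hat g|^2\le C(G+\eta),\qquad E\sum_{\lambda\in\mathcal S}|I_\lambda|\,W\le C(G/\tau+\eta).$$

The first bound, together with (3.13), (3.14) and Theorem 2.3, proves (3.10). The second proves (3.11), by (2.3) and $1-|\lambda|^2\le2|I_\lambda|$. □

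## 4. Examples

The constants in the algorithm were chosen for the proofs, and we report no simulations. The following examples show the effect of the weighted quantity $V(B)$ in (3.3).

**Mixtures with arbitrary scales.** Let $q=\sum_{k=1}^n\pi_kp_{a_k}$ be a mixture of wrapped Cauchy densities with weights $\pi_k\ge\pi_*>0$. For $B=\prod\varphi_{a_k}$ the bias vanishes, and $V(B)=\sum_k\int qp_{a_k}d\sigma\le\|q\|^2/\pi_*$. Therefore

$$\frac{E\|\hat q_N-q\|^2}{\|q\|^2}\le\frac{C\ln N}{\pi_*N},$$

however narrow or close together the components are.

By contrast, parameters satisfying the condition of [9, Theorem 3.2] give $\|S_Bq\|^2\le1+2V(B)=O(\sqrt N)$ for every density. Their relative squared bias tends to one whenever $\|q\|^2/\sqrt N\to\infty$.

**An unbounded density.** Let $0<\alpha<1/2$, $d\mu=(1-\alpha)(1-r)^{-\alpha}dr$ on $[0,1)$, and $q=\int p_r\,d\mu(r)$. Then $q(e^{ix})\asymp|x|^{-\alpha}$ near $x=0$.

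Let $B$ have a zero of multiplicity $k=\lceil\log_2N\rceil$ at each point $1-2^{-l}$, $0\le l\le l_0$. Then $|B|\le2^{-k}$ on $[0,1-2^{-l_0}]$. We have $T_Bf(z)=\int rB(r)(1-rz)^{-1}d\mu(r)$, and $\int p_rp_a\,d\sigma=(1+ra)/(1-ra)$ for $0\le a<1$. These formulas give

$$\|T_Bf\|\le C_\alpha\big(N^{-1}+2^{-l_0(1/2-\alpha)}\big),\qquad V(B)\le C_\alpha k\,2^{l_0\alpha}.$$

With $2^{l_0}\asymp(N/\ln^2N)^{1/(1-\alpha)}$, Theorem 3.1 yields

$$E\|\hat q_N-q\|^2\le C_\alpha\Big(\frac{\ln^2N}N\Big)^{(1-2\alpha)/(1-\alpha)} .$$

The $n$th Fourier coefficient of $q$ is of order $n^{\alpha-1}$. By (3.1), the best Fourier partial sum estimator has risk of order $N^{-(1-2\alpha)/(2-2\alpha)}$. Up to logarithms, choosing the poles from the data doubles the exponent.

## Appendix A: The lower bounds

### A.1. A family of mixtures

Let $\ell$ be an integer with $1\le\ell\le2N^\gamma$. Put $k=\max\big(1024,\lceil N/(\ell\ln N)\rceil\big)$ and $H=k\ell$. Then

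$$\frac N{\ln N}\le H\le C_\gamma\frac N{\ln N},\qquad\ln(k/4)\ge c_\gamma\ln N .$$

Let $a_j=2^{-1/H}e^{2\pi ij/H}$. For $x\subset\{1,\dots,H\}$ and $0<\varepsilon\le1/3$, set

$$q_x=1+\frac\varepsilon H\sum_{j\in x}(p_{a_j}-1).$$

We have $\sum_{j=1}^Hp_{a_j}(\zeta)=Hp_{1/2}(\zeta^H)\le3H$ and $p_0=1$. So $q_x\in\mathcal Q(\ell+1,2)$ when $\#x=\ell$.

Let $\chi(n)=\sum_j(\mathbf 1_x(j)-\mathbf 1_y(j))e^{-2\pi ijn/H}$. This sequence is $H$-periodic, with $\sum_{n=1}^H|\chi(n)|^2=H\,\#(x\triangle y)$. Since

$$\|q_x-q_y\|^2=\frac{2\varepsilon^2}{H^2}\sum_{n\ge1}4^{-n/H}|\chi(n)|^2,$$

it follows that

$$\frac{\varepsilon^2}{2H}\,\#(x\triangle y)\le\|q_x-q_y\|^2\le\frac{3\varepsilon^2}H\,\#(x\triangle y).\tag{A1}$$

Split $\{1,\dots,H\}$ into $\ell$ groups of size $k$, and consider the $k^\ell$ sets with one element in each group. At most $2^\ell k^{\ell/2}$ of them differ from a given one in at most $\ell/2$ groups. A greedy choice therefore gives a family $\mathcal X$ of at least $(k/4)^{\ell/2}\ge16$ sets, with $\#(x\triangle y)\ge\ell$ for distinct members.

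The Kullback–Leibler divergence of an $N$-sample from $q_x$, relative to a uniform sample, is at most $N\|q_x-1\|^2$. By (A1) with $y=\emptyset$, this is at most $3\varepsilon^2\ell\ln N$. For $\varepsilon$ small in terms of $\gamma$, it is at most $\frac14\ln\#\mathcal X$.

By Fano's inequality [20, Chapter 2], every test between the $q_x$, $x\in\mathcal X$, then has average error probability at least $1-\frac14-\ln2/\ln\#\mathcal X\ge\frac12$. Applying this to the minimum distance test and using (A1), we obtain for every estimator $\tilde q$

$$\max_{x\in\mathcal X}E_x\|\tilde q-q_x\|^2\ge\frac{\varepsilon^2\ell}{16H}\ge c_\gamma\varepsilon^2\,\frac{\ell\ln N}N.\tag{A2}$$

### A.2. Completion of the proof of Theorem 3.3

Taking $\ell=n-1$ in (A2) proves part 1 for $L=2$.

For general $L$, choose $r\in[0,1)$ with $(1+r)/(1-r)=L/2$, and define the invertible maps $\Phi_\pm u=(u\circ\varphi_{\pm r})\,|\varphi_{\pm r}'|$ on $L^2$. They send Poisson kernels to Poisson kernels, and $|\varphi'_{\pm r}|\le L/2$. Hence they send $\mathcal Q(n,2)$ into $\mathcal Q(n,L)$. If $X$ has density $q$, then $\varphi_{\pm r}^{-1}(X)$ has density $\Phi_\pm q$. A change of variable gives

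$$\|\Phi_\pm u\|^2=\int|u(\zeta)|^2\,\frac{|1\pm r\zeta|^2}{1-r^2}\,d\sigma\ge\frac L8\int_{\pm\operatorname{Re}\zeta\ge0}|u|^2d\sigma .$$

Suppose an estimator has maximal risk $\varrho$ on $\mathcal Q(n,L)$. Given a sample from $q\in\mathcal Q(n,2)$, apply this estimator to the two transformed samples and pull the results back by $\Phi_\pm^{-1}$. Use the first result on the right half of $\mathbb T$ and the second on the left half. This estimates $q$ with risk at most $16\varrho/L$, so part 1 follows from the case $L=2$.

For part 2, take $\gamma=1/(2s+1)$ and $\ell=\lceil(N/\ln N)^\gamma\rceil$. For $x\in\mathcal X$ we have $\rho_n(q_x)=0$ when $n\ge\ell$. When $n<\ell$,

$$\rho_n(q_x)^2\le\|q_x-1\|^2\le\frac{3\varepsilon^2\ell\ln N}N\le3\cdot2^{2s+1}\varepsilon^2\ell^{-2s}\le R^2(n+1)^{-2s},$$

provided $\varepsilon$ is small in terms of $s$ and $R$. Thus every $q_x$ lies in $\mathcal R(s,R,L)$, and (A2) gives the lower bound $c_{s,R}(\ln N/N)^{2s/(2s+1)}$. □
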